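# An Approximate Hall Theorem for Tensor Matched Subspace Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched subspace detection tests whether a partly observed tensor belongs to a given subspace $S\subset\mathbb R^{n_1\times1\times n_3}$. A dimension count suggests that slightly more than $\dim S$ random entries should suffice. This can fail even at coherence one, and we show that the cause is always a sparse subspace. Let each of the $N=n_1n_3$ entries be observed independently with probability $p$. For every $S$, the expected dimension lost in sampling equals, within $3N/T$, the largest excess of $\dim(S\cap C)$ over the expected sampled rank of $C$. Here $C$ ranges over intersections of at most $T$ subspaces spanned by tensors with at most $T^5$ nonzero entries. The formula holds over every field and assumes no incoherence, symmetry or genericity. Under the t-product with $n_1$ fixed, accuracy $\epsilon N$ is reached by kernels of convolutions with boundedly many taps.

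When $\dim S/N$ tends to a limit in $(0,1)$, we obtain a necessary and sufficient condition for an all-or-nothing detection threshold at the dimension count. This concerns noiseless samples with outliers, and alternatives far from $S$ in Hamming distance. The same condition characterizes the linear codes that achieve erasure capacity under symbolwise decoding. We verify it for broadband linear arrays with rationally independent delays.

**Index Terms:** Tensor subspace detection, elementwise-sampling, tubal-sampling, t-product, sharp threshold, erasure channel.

## I. INTRODUCTION

A matched subspace detector measures the energy of a signal outside a given subspace [1]. Guarantees for vectors with missing entries appear in [2], [3]. Li, Liu and Sun [4] extended them to tensor subspaces of rank $r$, whose linear dimension is $rn_3$. They describe the sample size needed as slightly greater than $rn_3$, although their theorems require order $\mu rn_3\log(rn_3)$ entries, where $\mu$ is the coherence.

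Whether $rn_3$ itself is the threshold depends on the rank of the subspace after sampling. The same quantity decides whether a linear code achieves capacity on the erasure channel. The ideal rank is known to be attained asymptotically under additional hypotheses: double transitivity [5], weaker symmetry for certain cyclic codes [6], random tensor-product structure [7], or very small correlations between coordinates [8]. In the other direction, parity checks of bounded density keep a code away from capacity [9], and variational rank formulas are known for random sparse matrices [10].

These results leave two questions open:

- Which subspaces can be tested from $(1+o(1))rn_3$ random entries?
- Sparse structure can make samples redundant. Can anything else?

In this paper we show that, up to $\epsilon N$ dimensions, nothing else can. Theorem 1 is a deficiency formula, analogous to Hall's marriage theorem, for an arbitrary subspace. Its bounds are polynomial in $1/\epsilon$, and it covers every L-product and both sampling methods of [4]. Theorem 2 shows that under the t-product the obstruction can be taken to be a system of convolution equations, with a number of taps depending only on $n_1$ and $\epsilon$. Theorem 3 deduces exactly when outlier-tolerant detection has an all-or-nothing threshold at the dimension count. We know of no earlier structural characterization that applies to every subspace.

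The main new step is that the span of the signals that look sparse on a random sample hardly depends on the sample. We prove this with Enflo's quadrilateral argument [11] and the known nonpositive curvature of the space of flags [12], both reproved below. Theorem 2 uses Friedgut's junta theorem [13], which is also a precedent for the principle that a gradual transition has a local cause. Our results concern exact ranks. They do not bound condition numbers, and we do not claim an efficient algorithm for finding the obstruction.

Section II fixes notation. Section III states the problem and proves the two rank formulas. Section IV treats hypothesis testing, and Section V treats broadband arrays. The lemmas are proved in the Appendix.

## II. NOTATIONS AND PRELIMINARIES

Let $\mathbb F$ be any field, $E=[n_1]\times\mathbb Z_{n_3}$, $N=|E|$, and $V=\mathbb F^E=\mathbb F^{n_1\times1\times n_3}$. For $\Omega\subset E$, the tensor $x_\Omega$ agrees with $x$ on $\Omega$ and is zero elsewhere. For a linear subspace $A$, put $A_\Omega=\{x_\Omega:x\in A\}$. Thus $V_\Omega$ consists of the tensors supported on $\Omega$. For $Q\subset\mathbb Z_{n_3}$ we write $\bar Q=[n_1]\times Q$, and $\sigma$ denotes the cyclic shift of the third index.

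**Definition 1** (Tensor subspace [14], [15]). Given an invertible linear map $L$ on tubes, let $\mathbf a*_L\mathbf c=L^{-1}(L\mathbf a\circ L\mathbf c)$, where $\circ$ is the entrywise product. An *L-subspace* is a linear subspace of $V$ closed under multiplying all tubes by any one tube $\mathbf c$. The t-product $*$ multiplies tubes by circular convolution. A *t-subspace* is therefore a linear subspace invariant under $\sigma$.

**Definition 2** (Relative dimension). For subspaces $A,B$, let
$$[A:B]=\dim A-\dim(A\cap B)=\dim(A+B)-\dim B.$$

The following facts are elementary:
$$[A+A':B]\le[A:B]+[A':B],\qquad \dim A_\Omega\le\dim B_\Omega+[A:B],\tag{1}$$
$$[A:B\cap B']+[A:B+B']\le[A:B]+[A:B'].\tag{2}$$
Inequality (2) follows from $(A\cap B)+(A\cap B')\subset A\cap(B+B')$.

**Definition 3** (Flags). A *flag* of length $M$ in a space $S$ is a chain $A=(A_1\subset\dots\subset A_M)$ of subspaces, with repetitions allowed. Put
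$$\langle A,B\rangle=\sum_{u,v}\dim(A_u\cap B_v),\qquad \Delta(A,B)=\langle A,A\rangle+\langle B,B\rangle-2\langle A,B\rangle .$$

By the Bruhat decomposition, any two flags have a common adapted basis $(e_k)$ of $S$: each member of either flag is spanned by a subset of the basis. Let $\alpha_k$ and $\beta_k$ count the members of $A$ and $B$ that contain $e_k$. For flags of equal length,
$$\langle A,B\rangle=\sum_k\alpha_k\beta_k,\qquad \Delta(A,B)=\sum_k(\alpha_k-\beta_k)^2,\qquad \sum_w[A_w:B_w]=\sum_k(\alpha_k-\beta_k)_+.\tag{3}$$

## III. PROBLEM STATEMENT AND MAIN THEOREMS

### A. Problem Statement

A sample $\Omega\subset E$ of *rate* $p$ contains each *unit* independently with probability $p$.

**Tubal-sampling:** the units are the $n_1$ tubes.

**Elementwise-sampling:** the units are the $N$ entries.

The *sampled rank* and *sampled nullity* of a subspace $S$ are
$$R_p(S)=\mathbb E\dim S_\Omega,\qquad \nu_p(S)=\dim S-R_p(S)=\mathbb E\dim(S\cap V_{\Omega^c}).$$
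Both are monotone in $S$. A monotone coupling of the samples gives
$$0\le R_q(S)-R_p(S)\le(q-p)N\qquad(p\le q).\tag{4}$$

Suppose $S$ has more dimensions inside a subspace $C$ than the sample can resolve in $C$. Then the excess is lost:
$$\nu_p(S)\ge\nu_p(S\cap C)\ge\dim(S\cap C)-R_p(C).\tag{5}$$
The choice $C=S$ gives equality but no information. We ask whether near-equality is always attained in one of the following much smaller classes.

**Definition 4** (Sparse subspace). A subspace is *$T$-sparse* if it is an intersection of at most $T$ subspaces, each spanned by tensors that are nonzero on at most $T^5$ units.

Under elementwise-sampling, such a subspace is described by at most $T^6N$ nonzero coefficients. A general subspace of dimension $N/2$ has $N^2/4$ parameters.

**Definition 5** ($b$-tap subspace). A *$b$-tap subspace* is a kernel $\{x:\mathcal H*x=0\}$, where the tensor $\mathcal H$ has $n_1$ columns and at most $b$ nonzero frontal slices, in arbitrary positions.

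Equivalently, it is $\bigcap_g\sigma^gB$, where $B$ is defined by linear equations in the entries of $\bar Q$ and $|Q|\le b$. Hence $\mathcal H$ needs at most $n_1b$ rows. The intersection of a $b$-tap and a $b'$-tap subspace is a $(b+b')$-tap subspace.

Both classes contain $\{0\}$ and $V$. For fixed $p$ and $N$ the right side of (5) takes finitely many values, so the maxima below exist.

### B. Main Theorem for Arbitrary Subspaces

**Theorem 1.** *Under either sampling method, for every linear subspace $S\subset V$, every $p\in[0,1]$ and every integer $T\ge1$,*
$$0\le\nu_p(S)-\max_{C\ T\text{-sparse}}\big[\dim(S\cap C)-R_p(C)\big]\le\frac{3N}{T}.\tag{6}$$
*Under tubal-sampling, if $S$ is an L-subspace, then $C$ may also be required to be an L-subspace.*

*Proof:* For $w\ge0$, define
$$Z_w(\Omega)=\operatorname{span}\{s\in S:\ s_\Omega\text{ is nonzero on at most }w\text{ units}\}.$$
In particular, $Z_0(\Omega)=S\cap V_{\Omega^c}$. We use two lemmas. The first is an Efron–Stein inequality for flags, and the second is derived from it.

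**Lemma 1.** *Let $f$ assign a flag of length $M$ to each sample. Let $\Omega,\Omega'$ be independent samples of the same rate, and let $\Omega^{j}$ be $\Omega$ with unit $j$ resampled. Then*
$$\mathbb E\,\Delta(f(\Omega),f(\Omega'))\le\sum_j\mathbb E\,\Delta(f(\Omega),f(\Omega^j)).$$

**Lemma 2.** *Let $M\ge1$ be an integer and $0\le p<p+\eta\le1$. There are $q\in[p,p+\eta]$ and $w\in[M]$ such that independent samples of rate $q$ satisfy*
$$\mathbb E[Z_w(\Omega):Z_w(\Omega')]\le\frac{\dim S}{\sqrt{8M\eta}}.$$

The lower bound in (6) is (5). If $p>1-1/T$, then $\nu_p(S)\le N/T$ and $C=\{0\}$ proves the upper bound. Otherwise take $q,w$ from Lemma 2 with $\eta=1/T$ and $M=T^5$. The bound in that lemma is then at most $N/T^2$.

Draw independent samples $\Omega_1,\dots,\Omega_{T+1}$ of rate $q$, and put
$$W_t=Z_w(\Omega_t)+V_{\Omega_t^c},\qquad C_t=W_1\cap\dots\cap W_t,\qquad z=\mathbb E\dim Z_w(\Omega_1).$$
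The space $W_t$ is spanned by coordinate tensors outside $\Omega_t$ and by tensors $s_{\Omega_t}$ that are nonzero on at most $w$ units. Hence $C_t$ is $T$-sparse for $t\le T$.

Since $Z_0(\Omega_t)\subset Z_w(\Omega_t)\subset S$, we have $S\cap W_t=Z_w(\Omega_t)$. Therefore $S\cap C_t=\bigcap_{u\le t}Z_w(\Omega_u)$. By (2) and Lemma 2, for $t\le T$,
$$\mathbb E\dim(S\cap C_t)\ge z-(t-1)N/T^2\ge z-N/T.\tag{7}$$

Next, $\sum_{t=1}^T[C_t:W_{t+1}]=\dim C_1-\dim C_{T+1}\le N$. Fix $t\le T$ with $\mathbb E[C_t:W_{t+1}]\le N/T$. We have
$$\dim(W_{t+1})_{\Omega_{t+1}}=\dim Z_w(\Omega_{t+1})-\dim Z_0(\Omega_{t+1}).$$
Because $\Omega_{t+1}$ is independent of $C_t$, (1) gives
$$\mathbb ER_q(C_t)=\mathbb E\dim(C_t)_{\Omega_{t+1}}\le z-\nu_q(S)+N/T.\tag{8}$$

Subtracting (8) from (7), some realization $C$ of $C_t$ satisfies
$$\dim(S\cap C)-R_q(C)\ge\nu_q(S)-2N/T.$$
By (4), $R_p(C)\le R_q(C)$ and $\nu_q(S)\ge\nu_p(S)-N/T$. This proves (6).

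Finally, multiplication by a tube preserves zero tubes. Under tubal-sampling, $Z_w(\Omega_t)$, $V_{\Omega_t^c}$ and $C$ are therefore L-subspaces whenever $S$ is. ∎

### C. Main Theorem under the t-product

Under elementwise-sampling, the subspace just constructed need not be shift-invariant. A different argument gives an invariant obstruction.

**Theorem 2.** *For every $n_1$ and $\epsilon\in(0,1)$ there is $b=b(n_1,\epsilon)$ with the following property. Under elementwise-sampling, for every field, every $n_3$, every t-subspace $S$ and every $p\in[0,1]$,*
$$0\le\nu_p(S)-\max_{C\ b\text{-tap}}\big[\dim(S\cap C)-R_p(C)\big]\le\epsilon N.$$

*Proof:* We iterate the following lemma.

**Lemma 3.** *For $\gamma\in(0,1)$ there is $b_0=b_0(n_1,\gamma)$ such that, for every t-subspace $S$ and every $p$, some $b_0$-tap subspace $C$ satisfies*
$$\nu_p(S\cap C)\ge\nu_p(S)-2\gamma N,\qquad R_p(C)\le R_p(S)+3\gamma N.$$

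Let $T=\lceil6/\epsilon\rceil$, $\gamma=T^{-2}$ and $S_0=S$. Given $S_k$, obtain $C_k$ from Lemma 3 and put $S_{k+1}=S_k\cap C_k$. The numbers $R_p(S_k)$ are nonincreasing and lie in $[0,N]$. Hence some $k<T$ satisfies $R_p(S_k)-R_p(S_{k+1})\le N/T$.

The subspace $C=C_0\cap\dots\cap C_k$ is a $Tb_0$-tap subspace, and $S\cap C=S_{k+1}$. Since $C\subset C_k$,
$$\begin{aligned}\dim(S\cap C)-R_p(C)&\ge\dim S_{k+1}-R_p(S_k)-3\gamma N\\&\ge\nu_p(S_{k+1})-N/T-3\gamma N\\&\ge\nu_p(S)-(2T\gamma+1/T+3\gamma)N\ \ge\ \nu_p(S)-\epsilon N.\end{aligned}$$
The other inequality is (5). ∎

The resulting $b$ is very large, but it does not depend on $n_3$.

## IV. HYPOTHESIS TESTING

In this section $\mathbb F=\mathbb R$, sampling is elementwise, and $d=\dim S<N$. The hypotheses are $H_0:v\in S$ and $H_1:v\notin S$.

### A. The Residual Energy

The statistic of [4] is $\mathsf t(v_\Omega)=\min_{s\in S}\|v_\Omega-s_\Omega\|_F^2$. It is the squared norm of the projection of $v$ onto $S^\perp\cap V_\Omega$. This space has dimension
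$$\mathsf f(\Omega)=|\Omega|-\dim S_\Omega,\qquad\text{with}\qquad \mathbb E\,\mathsf f(\Omega)=pN-d+\nu_p(S).\tag{9}$$
Under $H_0$ with standard Gaussian noise, the statistic given $\Omega$ is $\chi^2$ with $\mathsf f(\Omega)$ degrees of freedom. Suppose instead that $v=s+y$, where $s\in S$ and $y$ is uniform on a sphere about the origin in $S^\perp$, independently of $\Omega$. Then
$$\mathbb E\,\mathsf t(v_\Omega)=\frac{pN-d+\nu_p(S)}{N-d}\,\|y\|_F^2 .$$
Theorems 1 and 2 express both the mean degrees of freedom and this mean energy through sparse obstructions.

**Example.** Let $n_3$ be odd. Let $S_0$ be the real trigonometric polynomials on $\mathbb Z_{4n_3}$ with frequencies of absolute value below $3n_3/2$. Arrange $y\in\mathbb R^{4n_3}$ in four tubes $t\mapsto y(i+4t)$, $i\in[4]$. Then $S=\{(y,y):y\in S_0\}$ is a t-subspace with $n_1=8$ and $r=3$. Its projection has constant diagonal, so its coherence is one.

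Although $d/N=3/8$, the 1-tap subspace $C=\{(y,y):y\in\mathbb R^{4n_3}\}$ satisfies
$$R_p(C)=4n_3(2p-p^2)<3n_3=\dim(S\cap C)\qquad(p<1/2).$$
For fixed $p<1/2$, with probability tending to one, at most $3n_3$ positions of $y$ are observed. Trigonometric interpolation then gives zero residual energy for every $v\in C$. Thus the dimension count can fail at the best possible coherence.

### B. The Detection Threshold

Let $\mathsf h(v_\Omega)$ be the least number of observed entries that must be changed to make $\mathsf t(v_\Omega)$ zero. Call $v$ *$\delta$-far* if it differs from every member of $S$ in at least $\delta N$ entries.

**Theorem 3.** *Consider subspaces with $N\to\infty$ and $d/N\to\rho\in(0,1)$. The following are equivalent.*

*(a) $\nu_\rho(S)=o(N)$.*

*(b) For each fixed $T$, uniformly over $T$-sparse $C$,*
$$\dim(S\cap C)\le R_\rho(C)+o(N).\tag{10}$$

*(c) Detection has an all-or-nothing threshold at $\rho$, meaning that both of the following hold.*

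- *For $p<\rho$, $\ \mathbb E\max_v\mathsf h(v_\Omega)=o(N)$.*
- *For $p>\rho$ and $\delta\in(0,1)$ there is $\tau>0$ such that, for large $N$, every $\delta$-far $v$ satisfies $\mathbb P[\mathsf h(v_\Omega)\le\tau N]\le e^{-\tau N}$.*

*For t-subspaces with $n_1$ fixed, these are also equivalent to (10) holding uniformly over $b$-tap $C$, for each fixed $b$.*

Below the threshold in (c), corrupting $o(N)$ samples makes any signal look like a member of $S$. Above it, rejecting when $\mathsf h>\tau N/2$ separates $S$ from any $\delta$-far signal, even if $\tau N/2$ samples are corrupted.

*Proof:* Theorem 1 gives (a)$\Leftrightarrow$(b), and Theorem 2 gives the last assertion.

We have $\max_v\mathsf h(v_\Omega)=\mathsf f(\Omega)$. Indeed, any $v$ can be matched on $\dim S_\Omega$ independent observed coordinates. Conversely, the finitely many proper subspaces $S_\Omega+V_I$, with $I\subset\Omega$ and $|I|<\mathsf f(\Omega)$, do not cover $V_\Omega$.

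Since $\mathsf f$ is nondecreasing in $\Omega$, (a) and (9) imply the first part of (c). Conversely, that part gives $\nu_\rho(S)\le\nu_p(S)=(\rho-p)N+o(N)$ for every $p<\rho$, which is (a).

It remains to derive the second part of (c) from (a). Put $p'=(p+\rho)/2$, and define $\lambda>0$ by $1-p'=(1-\rho)e^{-\lambda}$. Form a sample of rate $p'$ by adding $\mathrm{Poisson}(\lambda N)$ independent uniform entries to a sample $\Omega_0$ of rate $\rho$.

Follow the affine set of members of $S$ that agree with $v$ on the current sample. Initially it is empty or has dimension $\dim Z_0(\Omega_0)$. Call a draw *good* if this set is already empty or the draw makes it strictly smaller. Since $v$ is $\delta$-far, each draw is good with conditional probability at least $\delta$. The number of good draws therefore dominates a Poisson variable of mean $\delta\lambda N$. It exceeds $\delta\lambda N/2$ except with probability at most $e^{-\delta\lambda N/8}$.

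Changing one entry of $\Omega_0$ changes $\dim Z_0(\Omega_0)$ by at most one. By the bounded differences inequality [16], this dimension exceeds its mean by $x$ with probability at most $e^{-2x^2/N}$. Its mean is $o(N)$ by (a).

If the affine set ends nonempty, the number of good draws is at most $\dim Z_0(\Omega_0)$. Hence $\mathsf h=0$ has probability at most $e^{-cN}$ at rate $p'$, for large $N$ and some $c=c(\rho,p,\delta)>0$.

Finally, a sample of rate $p'$ arises from one of rate $p$ by deleting each entry with probability $a=1-p'/p$. If $\mathsf h\le\tau N$ before deletion, then $\mathsf h=0$ afterwards with conditional probability at least $a^{\tau N}$. Thus, at rate $p$,
$$\mathbb P[\mathsf h\le\tau N]\le a^{-\tau N}e^{-cN}.$$
Take $\tau=c/(1+\ln(1/a))$. ∎

**Remark 1.** Restricting to $\dim C$ independent coordinates shows that $R_\rho(C)\ge\rho\dim C$. A sufficient condition for (10), involving no randomness, is therefore
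$$\dim(S\cap C)\le\rho\dim C+o(N).\tag{11}$$

**Remark 2.** The equivalence of (a) and (b) holds over every field. By (12) below, $-d\nu_p/dp$ is the expected number of entries not determined by the other observed entries. It is nonincreasing in $p$, and $\nu_1=0$. Together with (4), this shows that (a) holds exactly when that number is $o(N)$ for every $p>\rho$. This is the usual area argument [5]. Consequently, *a sequence of linear codes of limiting rate $\rho\in(0,1)$ achieves erasure capacity under symbolwise MAP decoding if and only if it satisfies (b).*

## V. TENSOR SUBSPACE DETECTION FOR BROADBAND ARRAYS

The criterion can be checked for explicit subspaces. Suppose $r$ periodic broadband sources reach a uniform linear array of $n_1$ sensors, and source $l$ arrives at sensor $j$ with delay $j\theta_l$. For odd $n_3$, the possible recordings form the real t-subspace $S$ whose $k$th Fourier slice $\hat S_k$ is the column space of
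$$\hat U_k=\big(e^{-2\pi\mathrm i\,j\theta_lk/n_3}\big)_{j\in[n_1],\,l\in[r]},\qquad|k|<n_3/2 .$$

**Theorem 4.** *Fix $1\le r<n_1$ and real delays such that $1,\theta_1,\dots,\theta_r$ are linearly independent over $\mathbb Q$. As $n_3\to\infty$ through odd integers, the conditions of Theorem 3 hold with $\rho=r/n_1$.*

*Proof:* We use Szemerédi's theorem [17]: for fixed $K$, a subset of $n$ consecutive integers with no $K$-term arithmetic progression has size $o(n)$.

Fix $b$, and let $C=\ker\mathcal H$ be a $b$-tap subspace, where $\mathcal H$ has at most $n_1b$ rows and Fourier slices $\hat H_k$. Fix $m\in[r]$ and a set $I$ of $m$ rows. By multilinearity, the minor of $\hat H_k\hat U_k$ on the rows $I$ and the first $m$ columns is
$$F(k)=\sum_\iota M_\iota(k)\,e^{-2\pi\mathrm i\,\theta_\iota k/n_3},\qquad\theta_\iota=\sum_{l\le m}\iota(l)\theta_l .$$
Here $\iota$ ranges over injections $[m]\to[n_1]$, and $M_\iota(k)$ is the minor of $\hat H_k$ on the rows $I$ and the columns $\iota(1),\dots,\iota(m)$. Expanding these minors writes $F(k)$ as a sum of at most $K=(n_1b)^r$ terms $cz^k$, where $z=e^{-2\pi\mathrm i(g+\theta_\iota)/n_3}$ and $g\in\mathbb Z$.

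Call $k$ *bad* if $F(k)=0$ but some $M_\iota(k)\ne0$. Suppose $k_0,k_0+a,\dots,k_0+(K-1)a$ are all bad, with $a\ge1$. Group the terms by the value of $z^a$. By the Vandermonde determinant, the sum of $cz^{k_0}$ over each group is zero. Terms with different $\iota$ lie in different groups, because $\theta_\iota-\theta_{\iota'}$ is irrational. Hence every $M_\iota(k_0)$ vanishes, a contradiction.

Thus only $o(n_3)$ frequencies are bad for some $(m,I)$, uniformly in $\mathcal H$. At all other frequencies,
$$\operatorname{rank}(\hat H_k\hat U_k)=\min(r,h_k),\qquad h_k=\operatorname{rank}\hat H_k.$$
Taking $\mathcal H$ to be the identity shows that $d/N\to r/n_1$. For general $\mathcal H$, at these frequencies,
$$\dim(\hat S_k\cap\ker\hat H_k)\le(r-h_k)_+\le\rho(n_1-h_k).$$
Summing over $k$ gives (11), and Theorem 3 applies. ∎

## APPENDIX

## PROOF OF LEMMAS

For any real function $f$ of a sample of rate $q$, differentiating the product measure gives the Margulis–Russo formula
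$$\frac{d}{dq}\mathbb Ef(\Omega)=\sum_j\mathbb E\big[f(\Omega\cup j)-f(\Omega\setminus j)\big],\tag{12}$$
where $j$ ranges over the units.

*Proof of Lemma 1:* Let $A,A'$ be flags with weights $\alpha,\alpha'$ in a common adapted basis. List their $2M$ members. While two members $X,Y$ are incomparable, replace them by $X\cap Y$ and $X+Y$. Each replacement strictly increases the sum of the squared dimensions, so the process ends in a flag $P$.

Each replacement preserves the number of members containing any given basis vector. Hence $P$ has weights $\alpha+\alpha'$, and
$$\langle P,P\rangle=\langle A,A\rangle+2\langle A,A'\rangle+\langle A',A'\rangle.$$
By (2), no replacement decreases the sum of the dimensions of the intersections with a fixed subspace. Therefore $\langle P,G\rangle\ge\langle A,G\rangle+\langle A',G\rangle$ for every flag $G$.

Form $P'$ in the same way from flags $B,B'$. Then
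$$\langle P,P'\rangle\ge\langle A,B\rangle+\langle A,B'\rangle+\langle A',B\rangle+\langle A',B'\rangle.$$
Expanding $\Delta(P,P')\ge0$ now gives
$$\Delta(A,A')+\Delta(B,B')\le\Delta(A,B)+\Delta(A,B')+\Delta(A',B)+\Delta(A',B').\tag{13}$$

For a set $I$ of units, let $\Omega^I$ follow $\Omega'$ on $I$ and $\Omega$ elsewhere. Put $e(I)=\mathbb E\,\Delta(f(\Omega),f(\Omega^I))$. For disjoint $I,J$, apply (13) with
$$A=f(\Omega),\quad A'=f(\Omega^{I\cup J}),\quad B=f(\Omega^I),\quad B'=f(\Omega^J).$$
Taking expectations gives $2e(I\cup J)\le2e(I)+2e(J)$. Induction on the number of units completes the proof. ∎

*Proof of Lemma 2:* Let $d=\dim S$, $f(\Omega)=(Z_1(\Omega),\dots,Z_M(\Omega))$, and $g(q)=\mathbb E\sum_{w=1}^M\dim Z_w(\Omega)$. Since $0\le g\le Md$, some $q\in[p,p+\eta]$ has $-g'(q)\le Md/\eta$.

For every unit $j$,
$$Z_w(\Omega\cup j)\subset Z_w(\Omega\setminus j)\subset Z_{w+1}(\Omega\cup j).$$
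The weights $\alpha$ of $f(\Omega\setminus j)$ and $\beta$ of $f(\Omega\cup j)$ therefore satisfy $\alpha_k-\beta_k\in\{0,1\}$. By (3),
$$\Delta(f(\Omega\setminus j),f(\Omega\cup j))=\sum_{w=1}^M\big(\dim Z_w(\Omega\setminus j)-\dim Z_w(\Omega\cup j)\big).$$
Resampling changes the status of $j$ with probability $2q(1-q)\le1/2$. Lemma 1 and (12) give
$$\mathbb E\,\Delta(f(\Omega),f(\Omega'))\le-g'(q)/2\le Md/(2\eta).$$
By (3), the symmetry between $\Omega$ and $\Omega'$, and the Cauchy–Schwarz inequality,
$$\sum_{w=1}^M\mathbb E[Z_w(\Omega):Z_w(\Omega')]\le\tfrac12\sqrt{d\,\mathbb E\,\Delta(f(\Omega),f(\Omega'))}\le d\sqrt{M/(8\eta)}.$$
Choose $w$ with the smallest summand. ∎

From here on, sampling is elementwise. Lemma 3 requires Friedgut's theorem and three further lemmas.

**Lemma 4** (Friedgut [13]; see also [18, Ch. 10]). *For $\eta,\zeta,\Gamma>0$ there is $K\ge1$ with the following property. Let $q\in[\eta,1-\eta]$, and let $f$ be a Boolean function of a sample of rate $q$ with $\sum_j\mathbb P[f(\Omega\cup j)\ne f(\Omega\setminus j)]\le\Gamma$. Then, for some set $J_f$ of at most $K$ entries, $f$ agrees with a function of $\Omega\cap J_f$ with probability at least $1-\zeta$.*

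**Lemma 5.** *Let $X(\Omega)$ be a subspace of a fixed $D$-dimensional space, nonincreasing in $\Omega$, and let $\beta>0$. There is $J\subset E$, of size bounded in terms of $D$ and $\beta$, such that for every $J'\supset J$,*
$$\int_0^1\mathbb P_q[X(\Omega)\ne X(\Omega')]\,dq\le\beta,$$
*where $\Omega$ has rate $q$ and $\Omega'$ is $\Omega$ resampled outside $J'$.*

*Proof:* Choose $\eta=1/n$, with $n\ge3$ an integer and $2\eta(1+D)\le\beta/2$. Put $\zeta=\beta/12$ and
$$x(q)=\mathbb E\dim X(\Omega),\qquad I_j(q)=\mathbb P_q[X(\Omega\cup j)\ne X(\Omega\setminus j)].$$
Monotonicity and (12) give $\sum_jI_j(q)\le-x'(q)$. For each $l\in[n-2]$, choose $q_l\in[l\eta,(l+1)\eta]$ with $\sum_jI_j(q_l)\le D/\eta$. Take $K$ from Lemma 4 with $\Gamma=D/\eta$. Let $J$ consist of the entries $j$ with $I_j(q_l)\ge\zeta/K$ for some $l$. Then $|J|\le n^2DK/\zeta$.

Work first at rate $q_l$. Any two-coloring of the finitely many values of $X$ gives a Boolean function $f$ to which Lemma 4 applies. Resampling outside $J'\cup J_f$ changes $f$ with probability at most $2\zeta$. Resampling the entries of $J_f\setminus J'$ one at a time adds at most $\zeta$. A uniformly random coloring separates two distinct values with probability $1/2$. Hence
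$$\mathbb P_{q_l}[X(\Omega)\ne X(\Omega')]\le6\zeta.$$

For $q\in[l\eta,(l+1)\eta]$, couple the two pairs of samples at rates $q$ and $q_l$ by thresholding common uniform labels. Nested subspaces of equal dimension coincide. Therefore each of $X(\Omega)$ and $X(\Omega')$ changes with probability at most $x(l\eta)-x((l+1)\eta)$. Including the two end intervals, the integral is at most $6\zeta+2\eta D+2\eta\le\beta$. ∎

**Lemma 6.** *Let $Q\subset\mathbb Z_{n_3}$ be nonempty.*

*(i) Every subspace $A\subset V$ satisfies $|Q|\dim A\le\sum_g\dim A_{\bar Q+g}$.*

*(ii) Subspaces $X_g\subset V_{\bar Q+g}$ satisfy $\sum_g\dim X_g\le|Q|\dim\sum_gX_g$.*

*Proof:* These are linear forms of Shearer's inequality. Each entry lies in $\bar Q+g$ for exactly $|Q|$ values of $g$. For (i), choose a set $I$ of $\dim A$ coordinates that are independent on $A$. Then $\dim A_{\bar Q+g}\ge|I\cap(\bar Q+g)|$, and we sum over $g$.

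For (ii), order $E$. The dimension of a subspace is the number of positions that occur as the first nonzero position of one of its vectors. Each such position of $X_g$ lies in $\bar Q+g$ and is also such a position of $\sum_gX_g$. ∎

For a t-subspace $S$, define $Y_Q(\Omega)=(S+V_{\Omega^c})\cap V_{\bar Q}$. This subspace is nonincreasing in $\Omega$.

**Lemma 7.** *Let $\beta,\gamma\in(0,1)$ and $p\le1-\gamma$. There are $q\in[p,p+\gamma]$ and a nonempty $Q$, of size bounded in terms of $n_1,\beta,\gamma$, such that*
$$\mathbb E[Y_Q(\Omega):Y_Q(\Omega')]\le3\beta|\bar Q|,$$
*where $\Omega$ has rate $q$ and $\Omega'$ is $\Omega$ resampled outside $\bar Q$.*

*Proof:* Let $q$ be uniform in $[p,p+\gamma]$, and include it in all expectations. Put $\phi(B)=\mathbb E\dim Y_B(\Omega)/|\bar B|\in[0,1]$.

Given a nonempty $B\subset\mathbb Z_{n_3}$, apply Lemma 5 to $Y_B$ with accuracy $\beta\gamma$. Choose a bounded set $G\supset B\cup\{0\}$ such that $\bar G$ contains the resulting $J$. The $\ell$-fold sumset $\ell G$ has at most $(\ell+1)^{|G|}$ elements. Hence some $\ell\ge1$, bounded in terms of $|G|$ and $\beta$, satisfies $|\ell G|\ge(1-\beta)|(\ell+1)G|$. Put $P=\ell G$ and $Q=P+G$.

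Resample outside $\bar Q$. For $g\in P$, let $X_g=Y_{B+g}(\Omega)\cap Y_{B+g}(\Omega')$. Since $G+g\subset Q$, shift invariance and Lemma 5 give
$$\mathbb E\dim X_g\ge(\phi(B)-\beta)|\bar B|.$$
Every $X_g$ lies in $Y_Q(\Omega)\cap Y_Q(\Omega')$. By Lemma 6(ii) applied to $B$,
$$\mathbb E\dim(Y_Q(\Omega)\cap Y_Q(\Omega'))\ge n_1|P|(\phi(B)-\beta)\ge(\phi(B)-2\beta)|\bar Q|.\tag{14}$$

Iterate $B\mapsto Q$, starting from $\{0\}$. Within $1+1/\beta$ steps we reach a pair with $\phi(Q)\le\phi(B)+\beta$. For this pair, (14) gives the required bound on average over $q$, and hence for some $q$. ∎

*Proof of Lemma 3:* If $p>1-\gamma$, take $C=\{0\}$. Otherwise let $K=\lceil\gamma^{-2}\rceil$ and $\beta=\gamma/(3K)$. Take $q,Q$ from Lemma 7 and put $D=|\bar Q|$. All samples below have rate $q$.

*Step 1: a fixed subspace on $\bar Q$.* Split $\Omega$ into the independent parts $\xi=\Omega\cap\bar Q$ and $\omega=\Omega\setminus\bar Q$. Define
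$$U(\omega)=\{s_{\bar Q}:s\in S,\ s_\omega=0\},\qquad u=\mathbb E\dim U(\omega)_\xi .$$
Then $U(\omega)_\xi=S_\Omega\cap V_{\bar Q}$ and $Y_Q(\Omega)=U(\omega)_\xi\oplus V_{\bar Q\setminus\xi}$. For an independent copy $\omega'$ of $\omega$, Lemma 7 therefore reads
$$\mathbb E[U(\omega)_\xi:U(\omega')_\xi]\le3\beta D.\tag{15}$$

Take further independent copies $\omega_1,\omega_2,\dots$, and put $A_t=U(\omega_1)+\dots+U(\omega_t)$. Since $\sum_{t\le K}[U(\omega_{t+1}):A_t]\le D$, some $t\le K$ has $\mathbb E[U(\omega):A_t]\le\gamma^2D$. By (1) and (15),
$$\mathbb E\dim(A_t)_\xi\le u+3K\beta D=u+\gamma D.$$
Some realization $A$ of $A_t$ consequently satisfies
$$\mathbb E\dim A_\xi+\gamma^{-1}\mathbb E[U(\omega):A]\le u+2\gamma D.\tag{16}$$

*Step 2: imposing all shifts.* For subspaces $B\subset V$, define
$$\kappa(B)=\mathbb E[Z_0(\Omega):B]=\nu_q(S)-\nu_q(S\cap B),\qquad\psi(B)=\kappa(B)-\gamma\operatorname{codim}B.$$
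The function $\psi$ is shift-invariant and takes finitely many values. By (2), it is submodular.

Let $B_0=A\oplus V_{\bar Q^c}$. Since $Z_0(\Omega)_{\bar Q}\subset U(\omega)$, we have $\kappa(B_0)\le\mathbb E[U(\omega):A]$. Let $B_1$ minimize $\psi$ among the subspaces containing $V_{\bar Q^c}$. By minimality and (2),
$$\psi(B_1)\le\psi(B_1\cap B_0)\le\psi(B_1)+\kappa(B_0)-\gamma[B_1:B_0].$$
Thus $[B_1:B_0]\le\kappa(B_0)/\gamma$. By (1) and (16),
$$\mathbb E\dim(B_1)_\xi\le u+2\gamma D.\tag{17}$$

For any subspace $B$, the sum $B_1+B$ contains $V_{\bar Q^c}$. Submodularity and minimality give
$$\psi(B_1\cap B)\le\psi(B)+\psi(B_1)-\psi(B_1+B)\le\psi(B).$$
The same holds with any shift of $B_1$ in place of $B_1$. Intersecting the shifts one at a time, the $|Q|$-tap subspace $C=\bigcap_g\sigma^gB_1$ satisfies $\psi(C)\le\psi(V)=0$. Hence
$$\nu_q(S\cap C)\ge\nu_q(S)-\gamma N.\tag{18}$$

*Step 3: the sampled rank of $C$.* Apply Lemma 6(i) to $C_\Omega$. Shift invariance, the inclusion $C\subset B_1$ and (17) give
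$$|Q|R_q(C)\le n_3(u+2\gamma D).$$
Lemma 6(ii), with $X_g=S_\Omega\cap V_{\bar Q+g}$, gives $n_3u\le|Q|R_q(S)$. Since $n_3D=|Q|N$,
$$R_q(C)\le R_q(S)+2\gamma N.\tag{19}$$

Finally, $p\le q\le p+\gamma$. By (4), replacing $q$ with $p$ in (18) and (19) costs at most $\gamma N$ in each. ∎
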